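\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\toll}{\operatorname{toll}}

\begin{document}

\title{Energy-Efficient Scheduling of Non-divisible Jobs:\\
An Efficient Approximation Scheme\\ with Error Proportional to Idle Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We schedule independent non-divisible jobs on machines with arbitrary fixed speeds, working powers and idle powers. All machines stay on until the last job ends. In time $2^{O(\eps^{-1}\log^2(1/\eps))}$ times a polynomial in the input length, we find a schedule whose energy exceeds the optimum by at most $\eps\Gamma T^*$, where $\Gamma$ is the total idle power and $T^*$ is the makespan of an optimal schedule. If no machine draws more power idle than working, this gives ratio at most $1+\eps$. We also show that, unless $\mathrm{FPT}=\mathrm{W}[1]$, no efficient scheme can meet a deadline within a factor $1+\eps$ while losing nothing in the load-dependent part of the energy, even for identical speeds.
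\end{abstract}

\section{Introduction}

A system of machines pays for energy in two ways. It pays for being switched on, at a rate equal to the total idle power $\Gamma$ of its machines. It also pays for each unit of work, at a price that depends on the machine doing it. Finishing early reduces the first amount, and using only the cheapest machines reduces the second. An energy-minimal schedule has to balance the two.

Agrawal and Rao~\cite{AR} classify these problems by whether speeds are identical and whether jobs are divisible. The two classes with non-divisible jobs are NP-hard. For identical speeds they state a ratio of $4/3$, in a refined form where the excess energy is at most a third of $\Gamma$ times their ideal makespan. For different speeds they state a ratio of $1+\sqrt3/3\approx1.5773$, with no such refinement.

We obtain the refined form for different speeds, with any $\eps>0$ in place of the constant. The number of machines is part of the input, whose length is $|I|$. Our results are as follows.

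\begin{enumerate}
\item \emph{Minimum energy} (Theorem~\ref{thm:main}):\\
In time $2^{O(\eps^{-1}\log^2(1/\eps))}|I|^{O(1)}$ we find a schedule of energy at most
\begin{equation}\label{eq:intro}
E^*+\eps\,\Gamma T^*,
\end{equation}
where $E^*$ and $T^*$ are the energy and makespan of an optimal schedule. If each working power is at least the corresponding idle power, then $\Gamma T^*\le E^*$. The algorithm is then an efficient polynomial-time approximation scheme (EPTAS). Its error bound is smaller than $\eps E^*$ by the factor $E^*/(\Gamma T^*)$, which can be arbitrarily large.

\item \emph{Scheduling to a deadline} (Theorem~\ref{thm:deadline}):\\
Within the same time we meet any feasible deadline up to a factor $1+\eps$. The loss in load-dependent energy is at most $\eps$ times what a six times longer deadline would save.

\item \emph{Limits} (Theorem~\ref{thm:hard}):\\
This loss cannot be reduced to zero in time $f(1/\eps)|I|^{O(1)}$, even for identical speeds, unless $\mathrm{FPT}=\mathrm{W}[1]$.
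\end{enumerate}

The obstacle to~\eqref{eq:intro} is that rounding the job weights by a factor $1+\eps$ can already change the energy by about $\eps E^*$. We therefore first subtract the value of a linear program with doubled capacities. What remains is a sum of non-negative terms, has size $O(\Gamma T^*)$, and tolerates rounding. Jobs of every size may contribute to this remainder, so it does not suffice to treat only the largest jobs integrally. A shortest path computation selects the sizes that are treated integrally.

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:prices} derives the prices and an integer program. Section~\ref{sec:alg} gives the algorithm and its bounds, and Section~\ref{sec:limits} proves the limits.

\section{Related Work}\label{sec:rw}

Energy in this model is a multiple of the makespan plus an assignment cost. Shmoys and Tardos find, even on unrelated machines, a schedule that takes at most twice a given deadline and costs no more than the best schedule meeting it~\cite{ST}. Trying all deadlines on a fine grid gives~\eqref{eq:intro} for any $\eps>1$. Angel \emph{et al.} reduce the factor two to $1+\eps$ for a fixed number of machines~\cite{ABK}.

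The closest results concern identical speeds. Li and Ou give an approximation scheme for makespan under a budget on load-proportional costs~\cite{LO}. Li allows more general costs, and meets a deadline within $1+\eps$ with no loss in cost~\cite{Li}. These results yield~\eqref{eq:intro} for identical speeds, in time whose polynomial degree grows with $1/\eps$. Theorem~\ref{thm:main} removes both the restriction on speeds and this growth. Theorem~\ref{thm:hard} shows that, unless $\mathrm{FPT}=\mathrm{W}[1]$, the growth cannot be removed from the guarantees of~\cite{LO,Li} themselves.

For makespan alone on machines of different speeds, Hochbaum and Shmoys give the first approximation scheme~\cite{HS} and Jansen the first EPTAS~\cite{J10}. The fastest scheme we know of, also by Jansen, has dependence $2^{O(\eps^{-1}\log(1/\eps))}$~\cite{J26}. We do not improve on it in that special case, as our exponent has one more logarithm. Kones and Levin give an EPTAS for a combination of makespan and a sum of powers of the loads, with activation costs and rejection~\cite{KL}. Their error is relative to the whole objective, and their machines have no individual prices per unit of work.

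We use several ideas from this literature. The grid of sizes and the exact merging of equal-parity sizes are due to Berndt, Deppert, Jansen and Rohwedder~\cite{BDJR}. Combining the remaining groups from small to large, so that all columns have constant norm, is from~\cite{J26}. Guessing a small support, and placing rounding leftovers on much faster machines, follow~\cite{ES,J10,BBJMS}. Paths through successive scales of size go back to~\cite{HS}. Our additions are the reduced cost, the repair of fractional solutions within that cost, and the choice of the scales that may be fractional.

\section{System Model}\label{sec:model}

We use the model of~\cite{AR}. Machine $i\in\{1,\dots,m\}$ has speed $\upsilon_i>0$, working power $\mu_i\ge0$ and idle power $\gamma_i\ge0$. Job $j\in\{1,\dots,n\}$ has weight $\psi_j>0$. Put $\Gamma=\sum_i\gamma_i$ and $W=\sum_j\psi_j$. The assumptions are these.
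\begin{enumerate}
\item A schedule $S$ gives each job $j$ whole to one machine $S(j)$. There are no precedence constraints.
\item Every machine stays on until all jobs are finished.
\item All data are rational and written in binary.
\end{enumerate}

Let $w_i(S)$ be the total weight on machine $i$, called its load, and let $T(S)=\max_i w_i(S)/\upsilon_i$. Machine $i$ works for time $w_i(S)/\upsilon_i$ and is idle for the rest of $T(S)$. Hence the energy is
\begin{equation}
E(S)=C(S)+\Gamma T(S),\qquad C(S)=\sum_i a_iw_i(S),\qquad a_i=\frac{\mu_i-\gamma_i}{\upsilon_i}.
\end{equation}
The $a_i$ may have either sign. For a deadline $D$, let $C^*(D)$ be the least $C(S)$ subject to $T(S)\le D$. We call $D$ \emph{feasible} if such a schedule exists.

Throughout, $0<\eps\le1/2$, and $\delta=2^{-k}$ is the largest power of two not exceeding $\eps/2048$. Thus $k\ge12$. Table~\ref{tab} collects the notation introduced later.

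\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$b_i,\ \ell_i$&Capacity and level of machine $i$\\
$t_0,\ t_1$&Lowest job level and highest machine level\\
$\rho_i,\ h_i,\ \pi_t$&Rent of machine $i$, price of machine $i$, price of level $t$\\
$H,\ R,\ \Phi$&Total price difference, total rent, reduced cost\\
$u(t),\ P_t$&Lowest donor level and repair penalty of level $t$\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

The algorithm uses two known results. The first is the rounding in~\cite[Theorem~2.1 and its proof]{ST}.

\begin{proposition}\label{prop:ST}
Let weighted jobs be assigned fractionally to bins, with a rational cost for each job--bin pair. In polynomial time one can find an integral assignment of no greater cost that uses only pairs in the support. The load of each bin grows by at most the largest weight of a job fractionally assigned to it.
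\end{proposition}

\begin{proposition}[\cite{Len,Kan}; see also~\cite{BBJMS}]\label{prop:MILP}
A mixed integer linear program with $p$ integer variables can be solved in time $2^{O(p\log p)}$ times a polynomial in its length.
\end{proposition}

\section{Prices of Machines and Jobs}\label{sec:prices}

For divisible jobs it is enough to rank the machines by $a_i$. For non-divisible jobs the worth of a machine also depends on which jobs fit on it.

\begin{remark}\upshape
Take $K$ unit jobs, $K^4$ machines with $\upsilon=\mu=\gamma=1$, and $K$ machines with $\upsilon=K^2$, $\mu=1$, $\gamma=0$. The fast machines give makespan $K^{-2}$ and energy $K^2+1/K$. The slow machines have smaller $a_i$ and enough total speed for that makespan. Yet every schedule using at most one fast machine needs energy at least $K^3$. As we read it, the different-speed algorithm of~\cite{AR} makes such a restriction. We therefore quote its ratio only as stated there, and do not rely on it.
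\end{remark}

Until Section~\ref{sec:final}, fix a feasible deadline $D$ and a schedule $S^*$ attaining $C^*(D)$.

\subsection{Reduced Cost}

The \emph{level} of a number $s>0$ is $\lambda(s)=\lfloor\log_2s\rfloor$, and a job has the level of its weight. Machine $i$ has capacity $b_i=\upsilon_iD$ and level $\ell_i=\lambda(2b_i)$, so $2^{\ell_i}\le2b_i$. A schedule is \emph{admissible} if no job has a higher level than its machine. In particular $S^*$ is admissible.

Let $t_0$ be the lowest job level and $t_1=\max_i\ell_i$. Machines with $\ell_i<t_0$ are left empty and ignored. Let $W_t$ be the total weight of the jobs of level $t$. With variables $y_{ti}\ge0$ for $t_0\le t\le\ell_i$, define
\begin{equation}\label{eq:LP}
L=\min\Big\{\sum_{t,i}a_iy_{ti}\ :\ \sum_iy_{ti}=W_t\ \ \forall t,\quad \sum_ty_{ti}\le2b_i\ \ \forall i\Big\}.
\end{equation}
The dual maximizes $\sum_t\pi_tW_t-2\sum_i\rho_ib_i$ subject to $\rho_i\ge0$ and $\pi_t\le a_i+\rho_i$ for $t\le\ell_i$. Take an optimal dual solution, and put $h_i=a_i+\rho_i$ and $R=\sum_i\rho_ib_i$. Since $W_t\ge0$, we may assume
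\[
\pi_t=\min\{h_i:\ell_i\ge t\}\qquad(t_0\le t\le t_1).
\]
Let $i(t)$ be a machine attaining this minimum. The prices $\pi_t$ are non-decreasing in $t$. For an admissible schedule define
\[
H(S)=\sum_j\psi_j\big(h_{S(j)}-\pi_{\lambda(\psi_j)}\big),\qquad
\Phi(S)=H(S)+\sum_i\rho_i\big(2b_i-w_i(S)\big).
\]
Every term of $H(S)$ is non-negative. Write $H^*=H(S^*)$ and $\Phi^*=\Phi(S^*)$.

\begin{lemma}\label{lem:prices}
Every admissible schedule satisfies $C(S)=L+\Phi(S)$. Moreover,
\[
H^*+R\le\Phi^*\le C^*(D)-C^*(6D).
\]
\end{lemma}

\begin{proof}
Substituting $a_i=h_i-\rho_i$ gives $C(S)=H(S)+\sum_t\pi_tW_t-\sum_i\rho_iw_i(S)$. Duality gives $\sum_t\pi_tW_t=L+2R$, and the identity follows. The first inequality holds because $w_i(S^*)\le b_i$.

For the second, take an optimal $y$ in~\eqref{eq:LP} and split each job of level $t$ in the proportions $y_{ti}/W_t$. A job placed partly on machine $i$ weighs less than $2^{\ell_i+1}\le4b_i$. Proposition~\ref{prop:ST} gives a schedule of cost at most $L$ with loads at most $6b_i$. Hence $L\ge C^*(6D)$.
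\end{proof}

We can now round. The \emph{grid} consists of the numbers $\xi\delta2^t$ with integers $t$ and $1/\delta\le\xi<2/\delta$. The \emph{parity} of such a number is that of $\xi$. Two grid numbers of level $t$ and equal parity add up to a grid number of level $t+1$. Let $\langle s\rangle$ be the largest grid number not exceeding $s$. It has the same level as $s$, and $s\le(1+\delta)\langle s\rangle$.

A bar denotes a quantity computed with the weights $\langle\psi_j\rangle$ and unchanged prices. If $S$ is admissible and $\bar w_i(S)\le2b_i$ for all $i$, then a comparison term by term gives
\begin{equation}\label{eq:unround}
w_i(S)\le(1+\delta)\bar w_i(S),\qquad \Phi(S)\le(1+\delta)\bar\Phi(S).
\end{equation}

\subsection{Blocks and Stacks}

We build the content of a machine from \emph{objects}. An object is a \emph{block} or a \emph{stack}, and has a grid number of level in $[t_0,t_1]$ as its \emph{size}. Its \emph{type} is its kind together with its size. Initially job $j$ is a block of size $\langle\psi_j\rangle$. There are three kinds of \emph{operations}.
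\begin{itemize}
\item \emph{Merge}: two blocks of equal level and parity, of sizes $s$ and $s'$, become a block of size $s+s'$.
\item \emph{Open}: a block becomes a stack of the same size.
\item \emph{Extend}: a stack of size $B$ and a block of size $s$, where $\delta s\le B\le5s$, become a stack of size $\langle B+s\rangle$.
\end{itemize}
An operation is specified by its input and output types, and has the level of its output. Finished stacks go to \emph{receivers}, each of which takes at most one stack.
\begin{itemize}
\item Machine $i$ is a receiver of level $\ell_i$ and price $h_i$. It accepts a size $B$ if $\lambda(B)>\ell_i-k$ and $B\le(1+16\delta)b_i$.
\item For each $t\in[t_0,t_1-k]$ there are two \emph{trays} of level $t$ and price $\pi_{t+k}$. They accept the sizes of level $t$. Their contents will be run on machine $i(t+k)$.
\end{itemize}
An object of size $B$ pays a \emph{toll} when it is consumed. The toll is $B(\pi_t-\pi_{\lambda(B)})$ at an operation of level $t$, and $B(h-\pi_{\lambda(B)})$ at a receiver of price $h$.

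Introduce a variable $x_e\ge0$ for each operation $e$. Introduce a variable $x_{r,B}\ge0$ for each receiver $r$ and each accepted size $B$, including $B=0$ for an empty receiver. A variable has the level of its operation or receiver. Let $A$ have one row for each type, and let each column record production minus consumption. Let $\mathbf n$ count the initial blocks. Our program has the constraints
\begin{equation}\label{eq:IP}
\mathbf n+Ax=0,\qquad \sum_Bx_{r,B}=1\quad\text{for every receiver }r.
\end{equation}
The cost of a variable is the toll of what it consumes, plus $\rho_i(2b_i-B)$ in the case of a machine variable $x_{i,B}$. We write $\cost(x)$ for the total cost and $\toll(x)$ for its toll part.

The output of an extension is at least as large as each input, and at most $\min\{6s,2^{k+1}B\}$. Together with the definitions, this gives three facts.
\begin{enumerate}
\item[(F1)] A variable of level $t$ involves only types of levels in $[t-k-1,t]$. Its cost is non-negative.
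\item[(F2)] Every column of $A$ has $\ell_1$-norm at most $3$.
\item[(F3)] Each level has at most $\delta^{-2}+\delta^{-1}+4(k+2)\delta^{-2}\le(4k+10)\delta^{-2}$ operations.
\end{enumerate}

Performing operations on a set of blocks produces a forest with those blocks as leaves. Each root is either taken by a receiver or is \emph{loose}. The \emph{weight} of an object is the total size of its leaves. The \emph{final price} of a leaf is the price of the receiver of its root, or $\pi_t$ if the root is loose and has level $t$.

\begin{lemma}\label{lem:forest}
In any such forest, an object of size $B$ has weight in $[B,(1+12\delta)B]$. The sum
\[
\sum_{\text{leaves}}s\,\big(\text{final price}-\pi_{\lambda(s)}\big),
\]
where $s$ is the size of the leaf, lies between the total toll and $1+12\delta$ times the total toll.
\end{lemma}

\begin{proof}
Blocks and newly opened stacks have weight equal to size. After an extension the weight is, by induction, at least $B+s\ge\langle B+s\rangle$. Since $B\le\frac56(B+s)$, it is at most
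\[
(1+12\delta)B+s\le(1+10\delta)(B+s)\le(1+12\delta)\langle B+s\rangle.
\]
If every object paid its toll on its weight instead of its size, the price differences would telescope along the path from each leaf and give the displayed sum. These differences are non-negative, so the second claim follows from the first.
\end{proof}

A machine accepts only stacks close to its own level, whereas $S^*$ may give it very small jobs. The next lemma shows that this restriction costs little.

\begin{lemma}\label{lem:structure}
Program~\eqref{eq:IP} has an integral solution $x^*$ with $\cost(x^*)\le(1+41\delta)\Phi^*$. It comes from a forest without loose roots in which job $j$ has final price at most $h_{S^*(j)}$.
\end{lemma}

\begin{proof}
Place the initial blocks as in $S^*$. For $t=t_0,\dots,t_1$ in turn, call machine $i$ \emph{high} if $\ell_i\ge t+k$, and do the following.
\begin{enumerate}
\item On each machine, merge blocks of level $t$ while possible. At most two remain on it.
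\item While two blocks of level $t$ and equal parity lie on high machines, bring both to the one of these two machines with smaller price $h_i$, and merge them.
\item At most two blocks of level $t$ now remain on all high machines together. Open them and put them in the trays of level $t$.
\end{enumerate}
A high machine has $h_i\ge\pi_{t+k}$, so no job ever moves to a higher price. Round $t$ changes the load of machine $i$ only if $t\le\ell_i-k$, and then by at most two blocks of level $t$. The total change is therefore at most
\[
\sum_{t\le\ell_i-k}2^{t+2}\le8\delta2^{\ell_i}\le16\delta b_i.
\]
In particular, the blocks on machine $i$ never have level above $\ell_i$.

At the end, machine $i$ has at most two blocks of each level, and all these levels lie in $(\ell_i-k,\ell_i]$. Open its smallest block and extend by the others in non-decreasing order of size. When a block of size $s$ and level $t$ is added, the current stack size $B$ satisfies
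\[
\delta s<2^{\ell_i-k+1}\le B\le s+\sum_{t'<t}2^{t'+2}\le5s.
\]
So every extension is allowed. The final size $B_i$ is at most $(1+16\delta)b_i$, and the machine accepts it. Put $B_i=0$ if the machine has no block.

Rounding the weights, moving blocks and forming the stack lose at most $\delta b_i$, $16\delta b_i$ and $12\delta B_i\le24\delta b_i$, respectively. Thus $B_i\ge w_i(S^*)-41\delta b_i$. By Lemma~\ref{lem:forest}, the toll is at most $H^*$. Hence $\cost(x^*)\le\Phi^*+41\delta R\le(1+41\delta)\Phi^*$.
\end{proof}

\section{Algorithms and Complexity}\label{sec:alg}

The number of levels is polynomial in the input length, but is not bounded in terms of $\eps$. We first find what it costs to let a level be fractional, and then choose the levels at which to pay this.

\subsection{Repairing Fractional Levels}

Put
\[
\nu=\lceil\log_2(2n)\rceil,\qquad M=4\nu\delta^{-4},\qquad N=2M\delta^{-2}.
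\]
A level $t$ is \emph{repairable} if $t+4k\le t_1$ and the jobs of level at most $t-k$ have total rounded weight at least $M2^t$. In that case, let $u(t)$ be the largest $u$ such that the jobs of levels in $[u,t-k]$ have total rounded weight at least $M2^t$. Define the penalty
\begin{equation}\label{eq:pen}
P_t=4\delta^{-3}2^t\big(\pi_{t+4k}-\pi_{u(t)}\big).
\end{equation}
It pays for two things. Surplus objects are sent up to level $t+4k$, and missing objects are replaced by small jobs of level at least $u(t)$. The replacement is needed because unused capacity is charged in $\Phi$.

\begin{lemma}\label{lem:repair}
Let $x\ge0$ be a rational solution of~\eqref{eq:IP}, and let $F$ be a set of repairable levels. Suppose that each operation with a non-integral value involves only types with levels in $F$. Then in time polynomial in $1/\delta$ and the lengths of the input and of $x$, we can find an admissible schedule $S$ with
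\[
\bar w_i(S)\le(1+81\delta)b_i\ \ \forall i,\qquad
\bar\Phi(S)\le(1+12\delta)\cost(x)+\sum_{t\in F}P_t+2\delta R.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an integral vector.} Round every operation variable down. For the receiver variables, keep the equations $\sum_Bx_{r,B}=1$, and for each $B>0$ require $\sum_rx_{r,B}$ to lie between the floor and the ceiling of its present value. This bipartite transportation polytope is integral, so it has an integral point of no greater cost. We obtain an integral $x'$ with $\cost(x')\le\cost(x)$. Let $B_i$ be the size that machine $i$ takes in $x'$.

Consider a type whose level is outside $F$. All operations involving it had integral values. The amount taken by receivers was therefore integral, and is unchanged. So $\mathbf n+Ax'$ vanishes on this type. On the types of one level in $F$, (F1)--(F3) bound the $\ell_1$-norm of $\mathbf n+Ax'$ by
\[
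3(k+2)(4k+10)\delta^{-2}+\delta^{-1}\le\delta^{-3},
\]
where we use $k\ge12$.

\emph{Step 2: a schedule with holes.} For each missing object create a dummy block of its size, called a \emph{hole}. If the missing object is a stack, open the hole, which costs nothing. Order the types by listing the blocks by size and then the stacks by size. The output of each operation comes strictly after its inputs, since $\langle B+s\rangle>B$ when $s\ge B/5$. Hence we can perform the operations of $x'$ in the order of their outputs and then serve the receivers.

In the resulting forest, holes and loose roots occur only at levels in $F$, with at most $\delta^{-3}$ of them at each level. Give each loose root of level $t$ to machine $i(t+4k)$, and empty the trays onto their machines. Every leaf now lies on a machine of at least its own level.

Let $w_i^+$ be the total size of the leaves on machine $i$, holes included. An object of level $t$ weighs at most $2^{t+2}$. Therefore
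\begin{equation}\label{eq:wplus}
B_i\le w_i^+\le(1+12\delta)B_i+\sum_{t\le\ell_i-k}2^{t+3}+\sum_{t\le\ell_i-4k}\delta^{-3}2^{t+2}\le(1+77\delta)b_i,
\end{equation}
as the three terms are at most $(1+29\delta)b_i$, $32\delta b_i$ and $16\delta b_i$. Let $H^+$ be the value of $\bar H$ for this assignment, with holes counted as jobs. By Lemma~\ref{lem:forest},
\begin{equation}\label{eq:Hplus}
H^+\le(1+12\delta)\toll(x')+\sum_{t\in F}4\delta^{-3}2^t(\pi_{t+4k}-\pi_t).
\end{equation}

\emph{Step 3: filling the holes fractionally.} The \emph{donors} of $t\in F$ are the jobs with levels in $[\max\{u(t),t-\nu\},\,t-k]$. All jobs of level below $t-\nu$ together weigh less than $n2^{t-\nu}\le2^t$. So the donors have rounded weight at least $(M-1)2^t\ge M2^{t-1}$.

The holes of level $t$ have total size at most $2\delta^{-3}2^t$. Fill them exactly by taking the same fraction of every donor of $t$. This fraction is at most $4\delta^{-3}/M=\delta/\nu$. A job is a donor of at most $\nu$ levels, so it gives away at most a fraction $\delta$ in total. Machine $i$ thus has fractional load at least $(1-\delta)w_i^+\ge B_i-2\delta b_i$.

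A piece of size $\omega$ that fills part of a hole of level $t$ on machine $i$ contributes at most
\[
\omega(h_i-\pi_t)+\omega(\pi_t-\pi_{u(t)})
\]
to $\bar H$. The first term is already counted in $H^+$ for the hole. Removing the piece from its former machine does not increase $\bar H$. With~\eqref{eq:pen} and~\eqref{eq:Hplus}, the fractional schedule therefore has
\[
\bar\Phi\le(1+12\delta)\toll(x')+\sum_{t\in F}P_t+\sum_i\rho_i(2b_i-B_i)+2\delta R,
\]
which is within the claimed bound.

\emph{Step 4: whole jobs.} Up to the constant $2R$, the function $\bar\Phi$ is a sum of job--machine costs $\langle\psi_j\rangle(a_i-\pi_{\lambda(\psi_j)})$. Make a private bin for each job, holding the part that stays on its machine from Step~2. Make one more bin for each machine, holding the pieces donated to it. Apply Proposition~\ref{prop:ST} to these bins. Then $\bar\Phi$ does not increase.

The private bins put at most the jobs of Step~2 on machine $i$. A donor to machine $i$ has level at most $\ell_i-k$, and so has size below $4\delta b_i$. The donated load is thus at most the total size of the holes on $i$ plus $4\delta b_i$. Hence the schedule is admissible and $\bar w_i(S)\le w_i^++4\delta b_i$. Now use~\eqref{eq:wplus}.
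\end{proof}

\subsection{Choosing the Fractional Levels}

For $t_0-1\le q\le t_1$, \emph{cut} $q$ separates the levels at most $q$ from those above. For a solution $x$ of~\eqref{eq:IP}, let $z_q(x)$ count, by type, the objects of level at most $q$ that are consumed by variables of level above $q$. By (F1), these types have levels in $[q-k,q]$.

We define an acyclic graph $\mathcal G$. Its nodes are the pairs $(q,z)$, where $z$ is a non-negative integer vector on the types of levels in $[q-k,q]$ and $\|z\|_1\le N$. The source is $(t_0-1,0)$ and the sink is $(t_1,0)$. Let $g(q,z)$ equal $z-\mathbf n$ on the types of level at most $q$, and zero on the others. Every solution $x$ of~\eqref{eq:IP} satisfies
\begin{equation}\label{eq:prefix}
\sum_{\text{variables $e$ of level}\le q}A_ex_e=g\big(q,z_q(x)\big).
\end{equation}

For nodes $(q,z)$ and $(q',z')$ with $q<q'$, call a level $t$ \emph{inner} if $q+k<t\le q'-4k$. Consider the following program in the non-negative variables of levels in $(q,q']$. It minimizes their cost subject to:
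\begin{itemize}
\item $\sum_eA_ex_e=g(q',z')-g(q,z)$;
\item $\sum_Bx_{r,B}=1$ for each receiver $r$ of level in $(q,q']$;
\item each operation that involves a type of a non-inner level has an integral value.
\end{itemize}
There is an arc from $(q,z)$ to $(q',z')$ if this program is feasible and all inner levels are repairable. Its length is the optimum plus the sum of $P_t$ over the inner levels.

Along a path from source to sink the right-hand sides add up to $-\mathbf n$. So the solutions on its arcs together form a solution $x$ of~\eqref{eq:IP}. If $F$ is the set of their inner levels, then $x$ and $F$ satisfy the hypothesis of Lemma~\ref{lem:repair}. The length of the path is $\cost(x)+\sum_{t\in F}P_t$.

\begin{lemma}\label{lem:path}
The graph $\mathcal G$ has a path from source to sink of length at most $(1+43\delta)\Phi^*$.
\end{lemma}

\begin{proof}
Take $x^*$ and its forest from Lemma~\ref{lem:structure}. Let $V_q$ be the rounded weight of the jobs of level at most $q$ whose receiver has level above $q$. A receiver of level $t$ has price at least $\pi_t$. The bound on final prices in Lemma~\ref{lem:structure} therefore gives
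\begin{equation}\label{eq:flow}
\sum_{q=t_0}^{t_1-1}V_q(\pi_{q+1}-\pi_q)\le H^*.
\end{equation}

Call cut $q$ \emph{light} if $\|z_q(x^*)\|_1\le N$, and \emph{heavy} otherwise. The first and last cuts have $z_q(x^*)=0$ and are light. Levels do not decrease on the way from a leaf to its receiver. So the objects counted by $z_q(x^*)$ have disjoint sets of leaves, all counted in $V_q$. Each of these objects weighs at least $2^{q-k}$. Hence $V_q\ge N2^{q-k}$ at every heavy cut.

Visit the nodes $(q,z_q(x^*))$ of all light cuts in order. By~\eqref{eq:prefix}, the restrictions of $x^*$ are feasible for the programs between consecutive nodes. Let $F$ be the set of inner levels, and let $t\in F$. The cuts $q\in[t-k,t+4k)$ are all heavy, so for these
\[
V_q\ge N2^{t-2k}=2M2^t.
\]
The case $q=t-k$, together with $t+4k\le t_1$, shows that $t$ is repairable. Thus the nodes form a path in $\mathcal G$.

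Now let $u(t)\le q<t-k$. By the maximality of $u(t)$, the jobs of levels in $[q+1,t-k]$ have rounded weight less than $M2^t$. Among the jobs counted in $V_{t-k}$, those of level at most $q$ therefore weigh at least $M2^t$. They are also counted in $V_q$. We have shown that
\[
2^t\le V_q/M\qquad\text{whenever }t\in F\text{ and }u(t)\le q<t+4k.
\]
For fixed $q$, the distinct powers $2^t$ that occur here add up to at most $2V_q/M$. Writing~\eqref{eq:pen} as a sum over cuts and using~\eqref{eq:flow}, we get
\[
\sum_{t\in F}P_t\le\frac{8\delta^{-3}}{M}\sum_qV_q(\pi_{q+1}-\pi_q)\le2\delta H^*\le2\delta\Phi^*.
\]
The optima on the arcs add up to at most $\cost(x^*)\le(1+41\delta)\Phi^*$.
\end{proof}

\begin{lemma}\label{lem:time}
The graph $\mathcal G$, with an optimal solution for each arc, can be computed in time $2^{O(k^2/\delta)}$ times a polynomial in the length of the instance and of $D$.
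\end{lemma}

\begin{proof}
The vector $z$ has at most $d_0=2(k+1)/\delta$ coordinates, and $N=8\nu\delta^{-6}$. Since $\nu^{d_0}\le d_0!\,3^\nu$, each cut has at most $(N+1)^{d_0}\le2^{O(k^2/\delta)}n^{O(1)}$ nodes.

Fix two nodes. By (F1), the operations that must be integral have levels in $(q,q+2k+1]\cup(q'-4k,q']$. There are $O(k^2\delta^{-2})$ of them, and they involve $d=O(k/\delta)$ types.

We bound the support by the argument of~\cite{ES}, in the form used in~\cite{BBJMS}. If the program is feasible, take an optimal solution whose integer part is lexicographically least. Suppose that $\sigma$ of its integer variables are positive. If two distinct subsets of their columns had equal sums, the difference $v$ of the two indicator vectors would satisfy $Av=0$. Both $x+v$ and $x-v$ would be feasible, hence both optimal, and one would be lexicographically smaller. So the $2^\sigma$ subset sums are distinct. By (F2) they have $\ell_1$-norm at most $3\sigma$. Consequently
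\[
2^\sigma\le2^d\binom{3\sigma+d}{d}\le\big(6(1+3\sigma/d)\big)^d,
\]
which forces $\sigma<8d$.

Try each of the $2^{O(kd)}$ sets of at most $8d$ integer variables, and fix the other integer variables to zero. By Proposition~\ref{prop:MILP}, each trial takes $2^{O(d\log d)}=2^{O(k^2/\delta)}$ times polynomial time.
\end{proof}

\subsection{The Algorithm and Its Bounds}\label{sec:final}

Algorithm~\ref{alg} combines these steps. The running time bounds in Lemmas~\ref{lem:repair} and~\ref{lem:time} do not use the feasibility of $D$. On an infeasible deadline the algorithm therefore stops within the same time, and either fails or returns some schedule.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Machines, jobs, deadline $D$, accuracy $\eps$}
\Output{A schedule, or failure}
compute the capacities and levels\;
fail if some job has level above $t_1$ or if~\eqref{eq:LP} is infeasible\;
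compute $\rho_i$, $h_i$ and $\pi_t$ from the dual of~\eqref{eq:LP}\;
round the weights down to the grid and build $\mathcal G$\;
find a shortest path from source to sink, and fail if there is none\;
let $x$ and $F$ be the solution and the inner levels of this path\;
return the schedule given by Lemma~\ref{lem:repair}\;
\caption{Scheduling non-divisible jobs to a deadline}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:deadline}
Algorithm~\ref{alg} runs in time $2^{O(\eps^{-1}\log^2(1/\eps))}|I|^{O(1)}$, where $|I|$ includes the length of $D$. If $D$ is feasible, it returns a schedule $S$ with
\[
T(S)\le(1+83\delta)D,\qquad C(S)\le C^*(D)+60\delta\big(C^*(D)-C^*(6D)\big).
\]
In particular, both bounds hold with $\eps$ in place of $83\delta$ and $60\delta$.
\end{theorem}

\begin{proof}
The running time follows from Lemmas~\ref{lem:repair} and~\ref{lem:time}. By Lemmas~\ref{lem:repair} and~\ref{lem:path}, and since $R\le\Phi^*$,
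\[
\bar\Phi(S)\le(1+12\delta)(1+43\delta)\Phi^*+2\delta\Phi^*\le(1+58\delta)\Phi^*.
\]
By~\eqref{eq:unround}, we get $w_i(S)\le(1+83\delta)b_i$ and $\Phi(S)\le(1+60\delta)\Phi^*$. Lemma~\ref{lem:prices} now gives
\[
C(S)-C^*(D)=\Phi(S)-\Phi^*\le60\delta\big(C^*(D)-C^*(6D)\big).\qedhere
\]
\end{proof}

At the deadline that is best for energy, extra time cannot save much more than it costs in idle power. This observation gives our main result.

\begin{theorem}\label{thm:main}
For any system in the model of Section~\ref{sec:model} and any rational $0<\eps\le1/2$, a deterministic algorithm finds in time $2^{O(\eps^{-1}\log^2(1/\eps))}|I|^{O(1)}$ a schedule $\hat S$ such that
\[
E(\hat S)\le E(S)+\eps\,\Gamma\,T(S)\qquad\text{for every schedule }S.
\]
If $\mu_i\ge\gamma_i$ for all $i$, then also $E(\hat S)\le(1+\eps)\min_SE(S)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} for every grid number $D$ between $W/\sum_i\upsilon_i$ and $2W/\min_i\upsilon_i$. There are $|I|^{O(1)}/\delta$ such numbers. Let $\hat S$ be the returned schedule of least energy.

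Let $S^\circ$ minimize $E(S)+\eps\Gamma T(S)=C(S)+(1+\eps)\Gamma T(S)$, and put $T^\circ=T(S^\circ)$. One of the deadlines tried satisfies $T^\circ\le D\le(1+\delta)T^\circ$. It is feasible, and $C^*(D)\le C(S^\circ)$. Comparing $S^\circ$ with a schedule attaining $C^*(6D)$ gives
\[
C(S^\circ)+(1+\eps)\Gamma T^\circ\le C^*(6D)+6(1+\eps)\Gamma D.
\]
Hence $C^*(D)-C^*(6D)\le(1+\eps)(5+6\delta)\Gamma T^\circ\le8\Gamma T^\circ$. By Theorem~\ref{thm:deadline},
\[
E(\hat S)\le C(S^\circ)+480\delta\Gamma T^\circ+(1+85\delta)\Gamma T^\circ\le C(S^\circ)+(1+\eps)\Gamma T^\circ.
\]
The first claim follows from the choice of $S^\circ$. If $\mu_i\ge\gamma_i$ for all $i$, then $C(S)\ge0$ and so $\Gamma T(S)\le E(S)$. This gives the second claim.
\end{proof}

\section{Energy Efficiency: Limits of Approximation}\label{sec:limits}

One might ask for a much faster algorithm, for a smaller measure of error, or for no loss at all in $C$. We take these in turn.

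With unit speeds and $\mu_i=\gamma_i=1$, the energy is $m$ times the makespan. Chen \emph{et al.} show that, under the Exponential Time Hypothesis, makespan on identical machines has no $(1+\eps)$-approximation in time $2^{O((1/\eps)^{1-\beta})}+|I|^{O(1)}$ for any $\beta>0$~\cite{CJZ}. As $XY\le X^2+Y^2$, the product of these two terms is excluded as well. Under that hypothesis, the power of $1/\eps$ in our exponent cannot be lowered.

Unless $\mathrm P=\mathrm{NP}$, the quantity $\Gamma T(S)$ in Theorem~\ref{thm:main} cannot be replaced by the energy that $S$ actually spends in the idle state. On two such machines, that energy is zero exactly when the work is split equally, so the algorithm would decide \textsc{Partition}.

Finally, the error term of Theorem~\ref{thm:deadline} cannot be dropped.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm with running time $f(1/\eps)|I|^{O(1)}$, for computable $f$, returns for every feasible deadline $D$ a schedule with $T(S)\le(1+\eps)D$ and $C(S)\le C^*(D)$. This holds even for unit speeds and $\mu_i>\gamma_i>0$.
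\end{theorem}

\begin{proof}
Deciding whether items with sizes written in unary fit into $\kappa$ bins of capacity $Q$, also in unary, is W[1]-hard with parameter $\kappa$~\cite{JKMS}. We may assume $\kappa\ge3$ and, after adding unit items, that the total size is $\kappa Q$. Let $n'$ be the number of items at this point. Add items of size zero until there are $\kappa n'$ items. If a packing exists, then there is one with exactly $n'$ items and total size $Q$ in every bin.

\emph{Construction.} Name the bins by the \emph{colors} $1,\dots,\kappa-1$ and $-\binom\kappa2$. The colors are non-zero, they add up to zero, and no color is the negative of a color. Put $Z=\kappa^2$, $G=\kappa^6$, $D=3\kappa G$ and $\eps=1/(4D)$.

Form a sequence $\theta_0,\dots,\theta_m$ starting with $\theta_0=0$. For each item, of size $s$ say, append $1$, then $s$ copies of the pair $Z,1$, and then $0$. Thus $m=2\kappa(Q+n')$. Machine $i\in\{1,\dots,m\}$ has unit speed, $\gamma_i=1$ and $\mu_i=1+i$, so $a_i=i$. Each job has an integer \emph{base}, and there are two kinds of jobs.
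\begin{itemize}
\item \emph{Flags.} For $0<p<m$ and each color $\alpha$ there is a flag of position $p$ with base $G+\theta_p\alpha$. There are also $\kappa-1$ flags of position $0$ and one of position $m$, with base $G$. A flag of position $p$ weighs its base minus $\eta p$, where $\eta=1/(2\kappa m^2)$.
\item \emph{Tokens.} A token with \emph{offset} $o$ has base and weight $2\kappa G-o$. For each color $\alpha$ there are $n'$ tokens with each of the offsets $\pm\alpha$, and $Q$ tokens with each of the offsets $\pm(Z-1)\alpha$.
\end{itemize}
There are $\kappa m$ flags and $m$ tokens, and the bases add up to $mD$. All offsets and all numbers $\theta_p\alpha$ are at most $\kappa^4$ in absolute value.

Call a schedule \emph{short} if its makespan is at most $(1+\eps)D=D+1/4$. The bases exceed the weights by at most $1/2$ in total. So in a short schedule the bases on each machine add up to at most $D$, and hence to exactly $D$. Two tokens exceed $D$, so each machine has one token. A token and fewer than $\kappa$ flags fall short of $D$, so each machine has exactly $\kappa$ flags. Therefore
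\begin{equation}\label{eq:hardcost}
C(S)=D\sum_ii-\eta\sum_{\text{flags}}(\text{position})\cdot(\text{machine index}).
\end{equation}

Call a short schedule \emph{ordered} if each machine $i$ has $\kappa-1$ flags of position $i-1$ and one of position $i$. Let $C_0$ be the value of~\eqref{eq:hardcost} for this distribution of positions. By the rearrangement inequality, a short schedule has $C(S)\ge C_0$, with equality exactly when it is ordered.

With this distribution, let $\alpha_i$ be the color of the flag of position $i$ on machine $i$, where $\alpha_0$ and $\alpha_m$ are arbitrary. The bases on machine $i$ add up to $D$ exactly when its token has offset
\begin{equation}\label{eq:offset}
\theta_i\alpha_i-\theta_{i-1}\alpha_{i-1}.
\end{equation}

\emph{From a packing to a schedule.} At all positions appended for an item, choose the color $\alpha$ of its bin. By~\eqref{eq:offset}, an item of size $s$ needs one token with each offset $\pm\alpha$ and $s$ tokens with each offset $\pm(Z-1)\alpha$. This matches the supply. We get an ordered schedule of makespan at most $D$, so $D$ is feasible and $C^*(D)=C_0$.

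\emph{From an ordered schedule to a packing.} An integer has at most one representation $y+Zy'$ with integers $y,y'$ and $|y|<Z/2$. Every color is less than $Z/2$ in absolute value. The offsets have the pairs $(y,y')$ equal to $(\pm\alpha,0)$, $(-\alpha,\alpha)$ or $(\alpha,-\alpha)$.

If $(\theta_{i-1},\theta_i)=(1,Z)$, then~\eqref{eq:offset} has the pair $(-\alpha_{i-1},\alpha_i)$. If $(\theta_{i-1},\theta_i)=(Z,1)$, it has the pair $(\alpha_i,-\alpha_{i-1})$. As colors are non-zero, both cases force $\alpha_{i-1}=\alpha_i$. So the positions of an item with $\theta_p\ne0$ share one color $\alpha$. An item of size $s$ then uses $s$ tokens of offset $(Z-1)\alpha$. There are exactly $Q$ such tokens, because $-\alpha$ is not a color. Hence the colors define a packing.

Run the supposed algorithm for its stated time bound, and accept if it returns an ordered schedule. If a packing exists, the output is short and has cost at most $C_0$, so it is ordered. If no packing exists, no schedule is ordered. The construction has polynomial size and $1/\eps=12\kappa^7$. This would give $\mathrm{FPT}=\mathrm{W}[1]$.
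\end{proof}

With $C_0$ as the budget, the same instances show that the budgeted makespan problem of~\cite{LO} has no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$. Total energy escapes this obstacle because idle power puts a price on time, and a small fraction of that price covers the loss in $C$.

\begin{thebibliography}{99}\small

\bibitem{AR} P.~Agrawal and S.~Rao. Energy-efficient scheduling: classification, bounds, and algorithms. arXiv:1609.06430, 2016.

\bibitem{ABK} E.~Angel, E.~Bampis and A.~Kononov. A FPTAS for approximating the unrelated parallel machines scheduling problem with costs. In \emph{ESA}, 2001.

\bibitem{BBJMS} S.~Berndt, H.~Brinkop, K.~Jansen, M.~Mnich and T.~Stamm. New support size bounds for integer programming, applied to makespan minimization on uniformly related machines. arXiv:2305.08432, 2023.

\bibitem{BDJR} S.~Berndt, M.~A. Deppert, K.~Jansen and L.~Rohwedder. Load balancing: the long road from theory to practice. In \emph{ALENEX}, 2022. arXiv:2107.13638.

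\bibitem{CJZ} L.~Chen, K.~Jansen and G.~Zhang. On the optimality of approximation schemes for the classical scheduling problem. In \emph{SODA}, 2014.

\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34, 2006.

\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{J10} K.~Jansen. An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables. \emph{SIAM J. Discrete Math.} 24, 2010.

\bibitem{J26} K.~Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.

\bibitem{JKMS} K.~Jansen, S.~Kratsch, D.~Marx and I.~Schlotter. Bin packing with fixed number of bins revisited. \emph{J. Comput. Syst. Sci.} 79, 2013.

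\bibitem{Kan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Math. Oper. Res.} 12, 1987.

\bibitem{KL} I.~Kones and A.~Levin. A unified framework for designing EPTAS's for load balancing on parallel machines. arXiv:1802.09828, 2018.

\bibitem{Len} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.

\bibitem{Li} Wei Li. Approximation algorithms for identical parallel machine scheduling with assignment costs. arXiv:2610.33666, 2026.

\bibitem{LO} W.~Li and J.~Ou. Approximation algorithms for scheduling parallel machines with an energy constraint in green manufacturing. \emph{European J. Oper. Res.}, 2024.

\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.} 62, 1993.

\end{thebibliography}

\end{document}
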